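# Exploration-Free Policy Iteration for Single-Input Stochastic LQ Control: Generic Local Convergence with Two or More States, and Failure with One

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least-squares policy iteration of Li, Li, Li and Zhang for stochastic linear quadratic control with unknown $A$ and $B$. The scheme adds no probing signal, although no single gain identifies the system. We treat single-input systems and one-step experiments, and let the estimator keep all of its data. For almost every stabilizable system with at least two states, a sufficiently accurate and sufficiently weighted initial guess gives, with high probability, stabilizing gains that converge to the optimum at a polynomial rate. On a nonempty open set of systems, the error after $i$ iterations is $O(i^{-1/4}\log^2 i)$. Two lower bounds, both for systems with a nonzero optimal closed-loop matrix, show how far this can go. With one state and nonzero noise, the algorithm can stall forever from arbitrarily accurate initial guesses. If the observations carry additive Gaussian noise, no rule that uses only the observed transitions improves the exponent $1/4$, except on a null set of systems.

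## 1 Introduction

Reinforcement learning designs a controller from data that the controller itself generates. In linear quadratic (LQ) control this creates a well-known difficulty. Data collected under a feedback $u=Kx$ reveal $A+BK$ but not $A$ and $B$ separately, whereas the optimal gain depends on both.

The consequences have long been studied. Borkar and Varaiya [2] showed that certainty-equivalent control of a Markov chain can settle on a wrong model. Lai and Robbins [3] proved that iterated least squares can fail with positive probability in a scalar regression problem, and Keskin and Zeevi [4] investigated such incomplete learning further. Becker et al. [5] showed that stochastic approximation in minimum-variance control does not generally find the true parameter. Polderman [6] showed that identifying the closed loop is generally insufficient for LQ optimality.

Convergence proofs therefore supply the missing information by other means. Faradonbeh et al. [7], Simchowitz and Foster [8], and Wang and Janson [9] randomize the estimate or the input, and [8] proves that $\sqrt T$ regret is optimal. Song and Iannelli [10] couple policy iteration with recursive least squares and reach the optimum under a persistency condition. Basei et al. [11] need no probing over a finite horizon, but assume that the optimal time-varying feedback identifies the system. A constant gain never does so. For multiplicative noise, Li et al. [1] proved that policy iteration converges when its improvement step uses the true matrices. For unknown $A$ and $B$, their Algorithm 2 inserts a least-squares estimate computed from on-policy data. It has no probing signal, and they give no convergence theorem for it.

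In this paper we show that the success of such a scheme depends on the state dimension. Noise perturbs the estimate, the estimate perturbs the gain, and the variation of the gain carries information about $B$. After rescaling, the deviation of the gain from its running mean is nearly a martingale with steps proportional to its size. On a line this process collapses. In higher dimensions, transversal noise pushes it outward. We analyze it with test functions in the manner of Lamperti [12]. Our condition for the fastest rate is a form of the trace condition for transience of Peres et al. [13]. To our knowledge, convergence of unperturbed least-squares LQ learning, with all entries of $A$ and $B$ unknown and no excitation hypothesis, has not been proved before.

Our contributions, all for one input and one-step experiments, are the following.

(1) The single-batch estimator of [1], in its large-sample limit, cannot lead to the optimal gain $K^*$ unless $A+BK^*$ is singular or $B=AK^{*\prime}$.

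(2) If all batches are kept and the initial guess has a large weight, the scheme converges locally, with high probability and at a polynomial rate, for almost every stabilizable system with $n\ge2$ states.

(3) This conclusion fails for every scalar system whose optimal closed loop has a nonzero coefficient and nonzero noise.

(4) The rate exponent is $1/4$, up to logarithms, on an open set of systems. With additive observation noise, it is optimal for almost every system with $A+BK^*\ne0$.

Section 2 formulates the problem. Section 3 presents the algorithm and proves convergence. Sections 4 and 5 prove the lower bounds. Section 6 gives two examples, and Section 7 concludes.

Notation: A prime denotes transposition. The Euclidean or Frobenius norm is $|\cdot|$, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the operator norm. Gains are row vectors. We write $\Delta a_t=a_{t+1}-a_t$.

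## 2 Problem Statement

Consider the system
$$x_{k+1}=Ax_k+Bu_k+(Cx_k+Du_k)w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R,\tag{2.1}$$
where the $w_k$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. The cost is $\mathbb E\sum_{k\ge0}(x_k'Qx_k+2u_kSx_k+Ru_k^2)$. As in [1, Section 5], only $\theta^*=[A\ \ B]$ is unknown.

**Definition 1.** A gain $K$ is a stabilizer if $u_k=Kx_k$ gives $\mathbb E|x_k|^2\to0$ for every initial state.

**Assumption 1.** System (2.1) has a stabilizer.

**Assumption 2.** $R>0$ and $Q-S'R^{-1}S>0$.

For a model $\vartheta=[\hat A\ \ \hat B]$ and a stabilizer $K$ of that model, policy evaluation returns the solution $X=P(K,\vartheta)>0$ of
$$X=(\hat A+\hat BK)'X(\hat A+\hat BK)+\sigma^2(C+DK)'X(C+DK)+Q+K'S+S'K+K'RK.\tag{2.2}$$
Policy improvement returns the solution $K=\mathcal K(X,\vartheta)$ of
$$RK+S+\hat B'X(\hat A+\hat BK)+\sigma^2D'X(C+DK)=0.\tag{2.3}$$
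We use the following standard fact; see [1, Lemma 2 and Theorem 2]. A stabilizable model has exactly one stabilizer with $K=\mathcal K(P(K,\vartheta),\vartheta)$, and this is its optimal gain $K^{\rm opt}(\vartheta)$. Put
$$K^*=K^{\rm opt}(\theta^*),\quad P=P(K^*,\theta^*),\quad A_*=A+BK^*,\quad C_*=C+DK^*,\quad H=R+B'PB+\sigma^2D'PD.$$

Fix initial states $\xi_1,\dots,\xi_L$, with repetitions allowed. We require that $\sum_j\xi_j\xi_j'=I$ and that the matrices $\xi_j\xi_j'$ span the symmetric matrices. At iteration $i$, the learner applies $K^{(i)}$ for one step from each of these states and records
$$x_j^{(i)}=(A+BK^{(i)})\xi_j+(C+DK^{(i)})\xi_jw_j^{(i)}+\varsigma z_j^{(i)}.\tag{2.4}$$
Here the $z_j^{(i)}$ are standard Gaussian vectors, all noises are independent, and $\varsigma\ge0$. The model of [1] has $\varsigma=0$.

With $\Phi(K)=\begin{bmatrix}I\\K\end{bmatrix}$, we have
$$\sum_jx_j^{(i)}\xi_j'=\theta^*\Phi(K^{(i)})+N^{(i)},\qquad N^{(i)}=(C+DK^{(i)})W^{(i)}+\varsigma\,\Xi^{(i)}.$$
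The matrix $W^{(i)}=\sum_jw_j^{(i)}\xi_j\xi_j'$ is a nondegenerate Gaussian element of the symmetric matrices. The matrix $\Xi^{(i)}=\sum_jz_j^{(i)}\xi_j'$ has independent standard Gaussian entries. We write $N_*=C_*W+\varsigma\Xi$ for the noise under $K^*$.

**Problem 1.** Suppose that every gain is produced by policy improvement with a least-squares estimate from (2.4). Determine whether $K^{(i)}\to K^*$, and how fast.

**Remark 1.** All the models $\theta^*+b[-K\ \ 1]$, $b\in\mathbb R^n$, generate the same data under $K$. Information about $b$ can come only from changes of the gain.

## 3 Policy Iteration without Exploration

In this section we state the algorithm and prove its convergence. We treat three updates $K^{(i+1)}=\Psi(K^{(i)},\theta^{(i)})$ together:

- (U1) $\Psi(K,\vartheta)=\mathcal K(P(K,\theta^*),\vartheta)$, with exact evaluation as in [1, Algorithm 2];
- (U2) $\Psi(K,\vartheta)=\mathcal K(P(K,\vartheta),\vartheta)$, with the model-based evaluation also given in [1, Section 5];
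- (U3) $\Psi(K,\vartheta)=K^{\rm opt}(\vartheta)$, which is certainty equivalence.

Where an update is undefined, the gain is left unchanged.

The ridge estimator in [1] uses only the latest batch. Its displayed response variable is $x_{k+1}-x_k$, which we read as $x_{k+1}$ in agreement with (2.1). As the number of sample paths from each initial state tends to infinity, the estimator becomes
$$\theta^{(i+1)}=\theta^*\Phi(\Phi'\Phi)^{-1}\Phi',\qquad \Phi=\Phi(K^{(i)}).\tag{3.1}$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold, $A_*$ is invertible and $B\ne AK^{*\prime}$. Under (3.1) with (U1) or (U2), the gains do not converge to $K^*$, whatever the initialization.*

*Proof.* If they did, the estimates would converge to $[\hat A\ \ \hat B]=A_*(I+K^{*\prime}K^*)^{-1}[I\ \ K^{*\prime}]$. This model has $\hat A+\hat BK^*=A_*$, so either evaluation converges to $P$. Comparing (2.3) for this model and for $\theta^*$ gives $(\hat B-B)'PA_*=0$. Hence $\hat B=B$ and $\hat A=A$. But $\hat B=\hat AK^{*\prime}$, a contradiction. ∎

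We therefore keep all batches, and center the penalty at the initial guess.

> **Algorithm 1** *Policy Iteration with Cumulative Least Squares*
>
> 1. **Initialization:** Choose $\theta^{(0)}$, $K^{(0)}$ and a positive integer $\lambda$.
> 2. For $i=0,1,\dots$, perform steps 3–5.
> 3. **Data:** Collect (2.4) with $K^{(i)}$.
> 4. **Evaluation and Improvement:** Set $K^{(i+1)}=\Psi(K^{(i)},\theta^{(i)})$.
> 5. **Estimation:** Let $\theta^{(i+1)}$ minimize $\lambda|\vartheta-\theta^{(0)}|^2+\sum_{k\le i}\sum_j|x_j^{(k)}-\vartheta\Phi(K^{(k)})\xi_j|^2$.

**Lemma 2.** *Under Assumptions 1 and 2, near $(K^*,\theta^*)$ the equation $K=\Psi(K,\vartheta)$ has a unique solution $\kappa(\vartheta)$. It is real analytic, $\kappa(\theta^*)=K^*$, and*
$$|\Psi(K,\vartheta)-\kappa(\vartheta)|\le\tfrac14|K-\kappa(\vartheta)|.\tag{3.2}$$
*For a row vector $y$ and an $n\times n$ matrix $F$, the derivative of $\kappa$ at $\theta^*$ in the direction $[F\ \ 0]+Fy'[-K^*\ \ 1]$ is*
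$$\mathcal G_y(F)=-H^{-1}\big(yF'PA_*+B'PF+B'\dot PA_*+\sigma^2D'\dot PC_*\big).\tag{3.3}$$
*Here $\dot P=0$ for (U1). For (U2) and (U3), $\dot P$ solves*
$$\dot P-A_*'\dot PA_*-\sigma^2C_*'\dot PC_*=F'PA_*+A_*'PF.$$

*Proof.* The linear equation (2.2) is nonsingular near $(K^*,\theta^*)$, so (U1) and (U2) are analytic there. When (2.2) is differentiated in $K$ at this point, the forcing term vanishes by (2.3). Thus $\partial_KP=0$ and $\partial_K\Psi=0$. The implicit function theorem gives $\kappa$, inequality (3.2), and $d\kappa(\theta^*)=\partial_\vartheta\Psi(K^*,\theta^*)$.

In the stated direction, $\hat B$ changes by $Fy'$ and $\hat A+\hat BK^*$ changes by $F$. Differentiating (2.2) and (2.3) gives (3.3). Finally, the map $\kappa$ for (U2) is $K^{\rm opt}$, which covers (U3). ∎

The next assumption is a property of the plant and of the fixed experiment (2.4). It imposes nothing on the sequence of gains.

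**Assumption 3.** There is $q\in[0,1)$ such that

(a) $\mathbb E|\mathcal G_y(N_*)|^2>0$ for every $y$;

(b) $\mathbb E|yN_*'PA_*|^2>(2-q)\,\mathbb E(yN_*'PA_*y')^2$ for every unit vector $y$.

Part (b) asks for noise transversal to $y$, so it cannot hold when $n=1$.

**Lemma 3.** *Let $n\ge2$. Fix $\sigma$, $\varsigma$, the initial states and a cost satisfying Assumption 2. Then Assumption 3 holds for all stabilizable $(A,B,C,D)$ outside a relatively closed set of Lebesgue measure zero.*

*Proof.* Put $M=C_*'PA_*$. For $y\ne0$, the vector $yW$ has nonsingular covariance. If $\operatorname{rank}M\ge2$, the component of $yWM$ orthogonal to $y$ therefore has positive variance. The independent term $\varsigma\Xi$ cannot reduce this variance. Compactness of the sphere gives (b) with some $q<1$.

Part (a) holds if $n+1$ linear maps of the symmetric matrix $W$ are linearly independent, namely $\mathcal G_0(C_*W)$ and the $n$ rows of $WM$.

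The stabilizable quadruples form an open set that is star-shaped about zero, and hence connected. On it, $P$ and $K^*$ are analytic by the argument of Lemma 2. Both conditions above say that a sum of squared minors, which is analytic, is nonzero. It suffices to find one quadruple satisfying them.

Consider $s(A,B,C,D)$ as $s\to0$. Then $K^*\to K_0=-R^{-1}S$ and $P\to P_0=Q-S'R^{-1}S$. The terms containing $\dot P$ in $\mathcal G_0(C_*W)$ are $O(s^4)$. Hence
$$s^{-2}M\to M_0=(C+DK_0)'P_0(A+BK_0),\qquad -s^{-2}H\mathcal G_0(C_*W)\to v_0W,$$
where $v_0=B'P_0(C+DK_0)$. Choose the quadruple so that $v_0\ne0$ and $M_0$ is invertible and not a multiple of $I$.

Suppose that $av_0W+yWM_0=0$ for all symmetric $W$. Taking $W=\xi\xi'$ shows that $\xi'$ is a left eigenvector of $M_0$ whenever $y\xi\ne0$. This forces $y=0$, and then $a=0$. Both conditions thus hold for small $s>0$. ∎

We next write the estimator recursively. Shift the counter to $t=\lambda+i$, and write $K_t$, $N_t$ and $\theta_t=[A_t\ \ B_t]$. Sums start at $\lambda$, and $\mathbb E_t$ conditions on the batches before $t$. Define
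$$\bar K_t=\frac1t\sum_{s<t}K_s,\qquad d_t=K_t-\bar K_t,\qquad \Lambda_t=\lambda+\sum_{s<t}|K_s|^2-t|\bar K_t|^2.$$
Direct expansion gives
$$\Delta\bar K_t=\frac{d_t}{t+1},\qquad \Delta\Lambda_t=\frac t{t+1}|d_t|^2,\qquad V_t:=\lambda I+\sum_{s<t}\Phi(K_s)\Phi(K_s)'=\begin{bmatrix}tI&t\bar K_t'\\t\bar K_t&\Lambda_t+t|\bar K_t|^2\end{bmatrix}.$$
Thus $\Lambda_t$ measures the information in the direction of Remark 1.

Let $\pi_t=(\theta_t-\theta^*)\Phi(K_t)$ and $\nu_t=N_t-\pi_t$. The normal equations give $\Delta\theta_tV_{t+1}=\nu_t\Phi(K_t)'$, that is,
$$\Delta\theta_t=\frac1{t+1}\Big([\nu_t\ \ 0]+\nu_t\hat y_t'[-\bar K_{t+1}\ \ 1]\Big),\qquad \hat y_t=\frac{t\,d_t}{\Lambda_{t+1}}.\tag{3.4}$$
In the neighborhood of Lemma 2, put
$$\kappa_t=\kappa(\theta_t),\qquad e_t=K_t-\kappa_t,\qquad Z_t=t(\kappa_t-\bar K_t).$$
The definitions and (3.2) give
$$t\,d_t=Z_t+te_t,\qquad \Delta Z_t=(t+1)\Delta\kappa_t-e_t,\qquad |e_{t+1}|\le\tfrac14|e_t|+|\Delta\kappa_t|.\tag{3.5}$$

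Below, $c$ denotes positive constants independent of $t$ and $\lambda$, and of the small parameters $\epsilon$ and $\mu$ until these are fixed. The symbol $o(\cdot)$ refers to $\lambda\to\infty$, with deterministic bounds uniform in $t$.

We also truncate the noise. The matrix $N_t$ is a linear function of a fresh standard Gaussian vector $g_t$, with coefficients affine in $K_t$. Replace $g_t$ by $g_t\mathbf 1\{|g_t|^2\le c_0\log t\}$. For large $c_0$, this changes the run with probability at most $c/\lambda$. The truncated vector is symmetric, uniformly sub-Gaussian, and has covariance $(1-o(1))I$. In the rest of this section and in Section 4 we work with the truncated run.

**Lemma 4.** *Let $\epsilon$ be small and $|K^{(0)}-K^*|\le\epsilon$. Let $\tau$ be the first $t$ with $|\theta_t-\theta^*|>\epsilon$. For $t\le\tau$,*
$$|K_t-K^*|\le c\epsilon,\qquad |\bar K_t-K^*|+|d_t|\le c(\epsilon+\lambda/t),\qquad \lambda\le\Lambda_t\le c(\lambda+\epsilon^2t).\tag{3.6}$$
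*With probability at least $1-1/\lambda$, for all finite $T\le\tau$,*
$$\Lambda_T|\theta_T-\theta^*|^2+\sum_{t<T}|\pi_t|^2\le c\big(\lambda|\theta^{(0)}-\theta^*|^2+\log^2T\big).\tag{3.7}$$

*Proof.* By (3.2),
$$|K_{t+1}-K^*|\le\tfrac14|K_t-K^*|+c|\theta_t-\theta^*|.\tag{3.8}$$
This gives the first bound in (3.6), and the other two follow by summation.

For (3.7) we use the usual least-squares potential, as in [14]:
$$U_t=\operatorname{tr}\big[(\theta_t-\theta^*)V_t(\theta_t-\theta^*)'\big]=t|A_t-A+(B_t-B)\bar K_t|^2+\Lambda_t|B_t-B|^2.$$
By (3.6), $\Lambda_t|\theta_t-\theta^*|^2\le cU_t$. By (3.4),
$$\Delta U_t\le-|\pi_t|^2+2\langle\pi_t,N_t\rangle+|\nu_t|^2\Big(\frac1{t+1}+\frac{\Delta\Lambda_t}{\Lambda_{t+1}}\Big).$$
The last terms sum to at most $c\log^2T$, because $|\nu_t|^2\le c\log t$. The exponential supermartingale inequality gives, with probability at least $1-1/\lambda$ and for all $T\le\tau$,
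$$2\sum_{t<T}\langle\pi_t,N_t\rangle\le\tfrac12\sum_{t<T}|\pi_t|^2+c\log\lambda.$$
Summing proves (3.7). ∎

Estimate (3.7) gives convergence only if $\Lambda_t$ grows. The main theorem shows that the algorithm makes it grow.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. There are positive constants $\delta,\lambda_0,c$ with the following property. If $\lambda\ge\lambda_0$, $|\theta^{(0)}-\theta^*|\le\delta$ and $|K^{(0)}-K^*|\le\delta$, then with probability at least $1-c/\lambda$ all gains of Algorithm 1 are stabilizers and, as $i\to\infty$,*
$$|K^{(i)}-K^*|+|\theta^{(i)}-\theta^*|=O\Big(i^{-\frac{1-q}{4-2q}}\log^2i\Big).$$
*The implied constant may depend on $\lambda$.*

*Proof.* We choose $\epsilon$ small, then $\delta$ small, and then $\lambda$ large.

Step 1: A positive quadratic form.

Put $\mathcal Q_p(\eta)=|\eta|^2-(2-q)\langle p,\eta\rangle^2$. We claim that there are $\beta\ge1$ and $c_1>0$ such that, for every $y$,
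$$\mathbb E\,\mathcal Q_p(\mathcal G_y(N_*))\ge c_1(\beta^2+|y|^2),\qquad p=\frac y{\sqrt{\beta^2+|y|^2}}.\tag{3.9}$$
By (3.3), Assumption 3(b) and compactness, there is $y_0\ge1$ such that $\mathbb E\,\mathcal Q_{y/|y|}(\mathcal G_y(N_*))\ge|y|^2/c$ for $|y|\ge y_0$. Take $\beta=2y_0$. Since $\mathcal Q_p\ge\mathcal Q_{y/|y|}$, the claim holds for $|y|\ge y_0$. For $|y|\le y_0$ we have $\mathcal Q_p(\eta)\ge|\eta|^2/2$, and the claim follows from Assumption 3(a) and compactness.

Step 2: The gain follows its target.

Put $h_t=(|Z_t|^2+\beta^2\Lambda_t^2)^{1/2}$. Let $\tau_1\le\tau$ be the first $t$ at which $|\theta_t-\theta^*|>\epsilon$ or $\Lambda_t<\log^3t$. We show by induction that
$$t|e_t|\le\epsilon h_t\qquad(t<\tau_1).\tag{3.10}$$
At $t=\lambda$ this holds because $|e_\lambda|\le c\delta$ and $h_\lambda\ge\lambda$. If it holds at $t<\tau_1$, then $1+|\hat y_t|\le3h_t/\Lambda_t$, so
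$$|\Delta\theta_t|\le\frac{c|\nu_t|h_t}{t\Lambda_t}.\tag{3.11}$$
Here $h_t\le ct$ and $|\nu_t|/\Lambda_t=o(1)$. Hence $\kappa_{t+1}$ is defined, $(t+1)|\Delta\kappa_t|=o(h_t)$, and $|\Delta Z_t|=o(h_t)$. In particular, $h_{t+1}\ge(1-o(1))h_t$. By (3.5),
$$(t+1)|e_{t+1}|\le(\epsilon/2+o(1))h_t\le\epsilon h_{t+1}.$$

Step 3: The process $h_t$ drifts outward.

Let $\lambda/\epsilon\le t<\tau_1$. By (3.6), $h_t\le c\epsilon t$ and $|\bar K_{t+1}-K^*|\le c\epsilon$. Put $y_t=Z_t/\Lambda_t$ and $p=Z_t/h_t$, so that $h_t/\Lambda_t=(\beta^2+|y_t|^2)^{1/2}$. From (3.10) and $\Delta\Lambda_t\le c\epsilon^2$ we get $|\hat y_t-y_t|\le c\epsilon h_t/\Lambda_t$. Therefore the predictable linear map
$$\mathcal T_t(F)=\frac{\Lambda_t}{h_t}\,d\kappa(\theta_t)\big([F\ \ 0]+F\hat y_t'[-\bar K_{t+1}\ \ 1]\big)$$
is bounded, and lies within $c\epsilon$ of $(\beta^2+|y_t|^2)^{-1/2}\mathcal G_{y_t}$.

Expand $\Delta\kappa_t$ to first order in (3.5). By (3.11), the remainder contributes at most $c\epsilon|\nu_t|^2/\Lambda_t^2$ to $\Delta Z_t/h_t$. Also $|e_t|/h_t\le1/t$ and $|\pi_t|/\Lambda_t\le\epsilon/\Lambda_t^2+|\pi_t|^2/\epsilon$. With $\zeta_t=1+|N_t|^2$, we obtain
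$$\Big|\frac{\Delta Z_t}{h_t}-\frac{\mathcal T_t(N_t)}{\Lambda_t}\Big|\le\frac{c\epsilon\zeta_t}{\Lambda_t^2}+c\Big(\frac{|\pi_t|^2}\epsilon+\frac1t\Big).\tag{3.12}$$
Both vectors on the left are $o(1)$.

Let $f(h)=\int_1^hs^{q-1}ds$ and $\phi_p(\eta)=f\big((1+2\langle p,\eta\rangle+|\eta|^2)^{1/2}\big)$. For $|p|\le1$ and $|\eta|\le1/2$, the function $\phi_p$ is uniformly Lipschitz, and
$$\phi_p(\eta)=\langle p,\eta\rangle+\tfrac12\mathcal Q_p(\eta)+O(|\eta|^3).$$
Since $\Lambda_t$ is nondecreasing, $f(h_{t+1})-f(h_t)\ge h_t^q\phi_p(\Delta Z_t/h_t)$. By (3.12),
$$f(h_{t+1})-f(h_t)\ge h_t^q\Big[X_t-c\Big(\frac{|\pi_t|^2}\epsilon+\frac1t\Big)\Big],\qquad X_t=\phi_p\Big(\frac{\mathcal T_t(N_t)}{\Lambda_t}\Big)-\frac{c\epsilon\zeta_t}{\Lambda_t^2}.\tag{3.13}$$
The noise $N_t$ has conditional mean zero, and its conditional covariance is within $c\epsilon+o(1)$ of that of $N_*$. By (3.9), $\mathbb E_tX_t\ge(c_1/2-c\epsilon-o(1))\Lambda_t^{-2}$. We now fix $\epsilon$ so small that, for large $\lambda$,
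$$\mathbb E_tX_t\ge\frac{c_1}{4\Lambda_t^2},\qquad \mathbb E_tX_t^2\le\frac c{\Lambda_t^2},\qquad |X_t|\le1,\qquad h_t\le t.$$

Step 4: The information grows.

Fix an integer $T\ge\lambda^2$. In this step, sums run over $T/2\le t<\min(T,\tau_1)$. Let $a=c_2T^{-q}$, with $c_2>0$ small. From $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_t\exp(-ah_t^qX_t)\le\exp\Big(-\frac{ac_1h_t^q}{8\Lambda_t^2}\Big).$$
By Markov's inequality, with probability at least $1-T^{-2}$,
$$\frac{c_1}8\sum\frac{h_t^q}{\Lambda_t^2}\le\sum h_t^qX_t+cT^q\log T.$$
With probability at least $1-c/\lambda$, this holds for all $T\ge\lambda^2$ and (3.7) holds as well. We work on that event.

Let $T\le\tau_1$. Sum (3.13), and use (3.7) together with $0\le f(h_t)\le cT^q\log T$ for $t\le T$. This gives $\sum h_t^qX_t\le cT^q(\lambda+\log^2T)$. On the other hand, $h_t^q/\Lambda_t^2\ge\Lambda_t^{q-2}\ge\Lambda_T^{q-2}$. Hence
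$$\Lambda_T^{2-q}\ge\frac{T^{1-q}}{c(\lambda+\log^2T)}\qquad(\lambda^2\le T\le\tau_1).\tag{3.14}$$

Step 5: The stopping time is infinite.

Suppose that $T=\tau_1<\infty$. If $T\le\lambda^{2/(1-q)}$, then $\Lambda_T\ge\lambda\ge\log^3T$. Otherwise $\lambda\le T^{(1-q)/2}$, and (3.14) again gives $\Lambda_T\ge\log^3T$. Now (3.7) yields
$$|\theta_T-\theta^*|^2\le c\delta^2+c/\log\lambda\le\epsilon^2.$$
This contradicts the definition of $\tau_1$.

Thus $\tau_1=\infty$. All gains lie within $c\epsilon$ of $K^*$ and are stabilizers. Combining (3.7) and (3.14) gives, for $T\ge\lambda^2$,
$$|\theta_T-\theta^*|^2\le c(\lambda+\log^2T)^2\,T^{-(1-q)/(2-q)}.$$
By (3.8), the gains converge at the same rate. ∎

**Remark 2.** Since $\partial_KP(K^*,\theta^*)=0$, the excess cost of a gain is quadratic in its error. When $q=0$, on the event of Theorem 1 the first $T$ gains have total excess cost $O(\sqrt T\log^4T)$.

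## 4 Incomplete Learning for Scalar Systems

In this section we show that two states are necessary. The initializations below meet the requirements of Theorem 1 for any $\delta$ and $\lambda_0$, once $\lambda$ is large.

**Theorem 2.** *Let $n=1$. Suppose that Assumptions 1 and 2 hold, $A_*\ne0$ and $\mathbb EN_*^2>0$. Start Algorithm 1 from*
$$A^{(0)}=A,\qquad B^{(0)}=B+\lambda^{-1/4},\qquad K^{(0)}=K^*.$$
*There is $c>0$ such that, with probability tending to one as $\lambda\to\infty$,*
$$\liminf_{i\to\infty}|K^{(i)}-K^*|\ge\lambda^{-1/4}/c.$$

*Proof.* Put
$$\omega=\lambda^{-1/4},\quad t_0=\lceil\lambda^{9/8}\rceil,\quad r_t=t|e_t|,\quad \bar h_t=\lambda t^{1/50}+t^{2/5},\quad \bar N_t=\frac1t\sum_{s<t}N_s.$$
Let $\tau_2$ be the first time at which one of the following conditions fails:
$$\text{(i) } |\theta_t-\theta^*|\le\lambda^{-1/5},\qquad \text{(ii) } |\bar N_t|\le t^{-1/2}\log^{1/4}t,\qquad \text{(iii) } |Z_t|+r_t\le\bar h_t.$$
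Before $\tau_2$, (3.4) gives $|\Delta\theta_t|=o(1)$. So all quantities remain defined at $\tau_2$.

Step 1: It suffices to control (iii).

Apply (3.6) with $\epsilon=\lambda^{-1/5}$. As long as (i) holds and $t\le t_0$, we have $|Z_t|+r_t\le c\lambda$, and so (iii) holds. Since $t|d_t|\le|Z_t|+r_t$,
$$\lambda\le\Lambda_T\le\lambda+\sum_{t\ge\lambda}(c\lambda/t)^2+\sum_{t>t_0}(\bar h_t/t)^2\le c\lambda\qquad(T\le\tau_2).\tag{4.1}$$
The normal equations and (3.4) give
$$A_T-A+(B_T-B)\bar K_T=\bar N_T,\qquad \Lambda_T(B_T-B)=\lambda\omega+\sum_{t<T}\frac t{t+1}(N_t-\bar N_t)d_t.\tag{4.2}$$

By the sub-Gaussian maximal inequality, the probability that (ii) fails at a time $t\le\tau_2$ in $[2^k,2^{k+1}]$ is at most $2e^{-\sqrt k/c}$. These bounds sum to $o(1)$ over $2^{k+1}\ge\lambda$.

In (4.2), the terms containing $N_t$ form a martingale whose variance up to $\tau_2$ is $O(\lambda)$, by (4.1). Its maximal absolute value is at most $\lambda^{3/5}$ with probability $1-o(1)$. By (ii) and (iii), the terms containing $\bar N_t$ sum to at most
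$$\sum_{t\ge\lambda}t^{-3/2}\bar h_t\log^{1/4}t=O(\lambda^{3/5}).$$
Since $\lambda\omega=\lambda^{3/4}$, with probability $1-o(1)$ we have
$$\omega/c\le B_T-B\le c\omega,\qquad |\theta_T-\theta^*|\le c\omega\qquad(T\le\tau_2).\tag{4.3}$$
Thus, outside an event of probability $o(1)$, a finite $\tau_2$ exceeds $t_0$ and is caused by (iii).

Step 2: In one dimension the noise coefficient has a zero.

Let $t_0\le t<\tau_2$. Write $\kappa_A,\kappa_B$ for the partial derivatives of $\kappa$, and put
$$\gamma_t=\kappa_B(\theta_t)-\bar K_t\kappa_A(\theta_t),\qquad \psi_t=\kappa_A(\theta_t)/\gamma_t,\qquad \tilde Z_t=Z_t+\psi_t\Lambda_t.$$
By (3.3), $\gamma_t=\gamma_*+o(1)$, where $\gamma_*=-PA_*/H\ne0$. Hence $\psi_t$ is a smooth function of $(\theta_t,\bar K_t)$.

Let $s_t=(|Z_t|+r_t+\lambda)/t$, which is $o(1)$ by (iii). Then $\Delta\Lambda_t\le s_t^2$ and $|\Delta\bar K_t|\le s_t/t$. Also, $\Delta\theta_t$ is $\nu_t$ times a predictable vector of size $O(s_t/\lambda)$. Taylor expansion, with (3.4), (4.1) and $\lambda/t\le s_t$, gives
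$$(t+1)\Delta\kappa_t=\frac{\gamma_t}{\Lambda_t}(\tilde Z_t+te_t)\nu_t+O\Big(\frac{\zeta_t\,t s_t^2}{\lambda^2}\Big),\qquad \Delta(\psi_t\Lambda_t)=\chi_t\nu_t+O(\zeta_ts_t^2).$$
Here $\zeta_t=1+N_t^2$, and $\chi_t=O(s_t)$ is predictable.

Put $a_t=\lambda t_0/t$ and $m_t=|\tilde Z_t|+r_t+a_t$. Then $m_t\le c\,ts_t$, $ts_t\le c(m_t+\lambda)$ and $\lambda^2/t=o(m_t)$. Consequently $s_t=o(m_t/\lambda)$ and $ts_t^2=o(m_t)$. By (4.2), $\pi_t=\bar N_t+(B_t-B)d_t$, so
$$|\pi_t|\le\bar\pi_t:=t^{-1/2}\log^{1/4}t+\lambda^{-1/5}\bar h_t/t.$$
Inserting these estimates in (3.5) gives
$$r_{t+1}\le\tfrac12r_t+\frac{c\zeta_tm_t}\lambda,\qquad \Delta\tilde Z_t=\frac{G_t}{\Lambda_t}N_t+\rho_t.\tag{4.4}$$
Here $G_t$ is predictable, and
$$G_t=\gamma_*\tilde Z_t+O(r_t)+o(m_t),\qquad |\rho_t|\le\frac{r_t}t+c\zeta_tm_tb_t,\qquad b_t=\frac{\bar\pi_t}\lambda+o\Big(\frac1{\lambda^2}+\frac1t\Big).$$
The sequence $b_t$ is deterministic and is $o(1/\lambda)$.

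Step 3: A fractional moment drifts inward.

For a constant $\mu\in(0,1)$, now put
$$h_t=(\tilde Z_t^2+a_t^2+\mu^2r_t^2)^{1/2},\qquad p=\tilde Z_t/h_t,\qquad v=r_t/h_t,\qquad \eta=\Delta\tilde Z_t/h_t.$$
Constants $c_\mu$ and the terms $o(\cdot)$ below may depend on $\mu$. By (4.4), $r_{t+1}^2\le r_t^2/2+c\zeta_t^2m_t^2/\lambda^2$. Moreover, $a_t$ decreases, and $\mu^2/2\ge\lambda^{-17/16}$ for large $\lambda$. Hence $h_{t+1}^2\le h_t^2(1+X)$, where
$$X=2p\eta+\eta^2+c\mu^2\zeta_t^2(1+v^2)\lambda^{-2}-\lambda^{-17/16}v^2.$$
Let $\Gamma=G_t^2\,\mathbb E_tN_t^2/(h_t\Lambda_t)^2$. From (4.4),
$$\mathbb E_tX\le\Gamma+2v/t+c_\mu b_t+c\mu^2(1+v^2)\lambda^{-2}-\lambda^{-17/16}v^2+o(\lambda^{-2}),$$
$$\mathbb E_tX^2=4p^2\Gamma+o(\lambda^{-2}),\qquad \mathbb E_t|X|^3=o(\lambda^{-2}).$$
For every $X\ge-1$, Taylor's formula gives
$$(1+X)^{3/8}\le1+\tfrac38\big(X-\tfrac5{16}X^2+|X|^3\big).$$
The main term in the expectation of the bracket is $\Gamma(1-\frac54p^2)$.

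Suppose that $v^2+a_t^2/h_t^2$ is below a small constant independent of $\mu$. Then $p^2\ge9/10$ and $|G_t|/h_t\ge|\gamma_*|/2$. Since $\mathbb EN_*^2>0$, the main term is then at most $-c_3\lambda^{-2}$, with $c_3>0$ independent of $\mu$. In every case it is at most $c_\mu\lambda^{-2}$. Therefore
$$\Gamma(1-\tfrac54p^2)\le\lambda^{-2}\big[-c_3+c_\mu(v^2+a_t^2/h_t^2)\big].$$
Fix $\mu$ so that $c\mu^2\le c_3/2$. Since $t\ge t_0$,
$$2v/t\le\tfrac12\lambda^{-17/16}v^2+2\lambda^{17/16}/t^2=\tfrac12\lambda^{-17/16}v^2+o(1/t).$$
The negative multiple of $v^2$ thus absorbs all the other multiples of $v^2$. We conclude that
$$\mathbb E_th_{t+1}^{3/4}\le(1+\ell_t)h_t^{3/4}+\frac{ca_t^{3/4}}{\lambda^2},\qquad \ell_t=\Big(\frac{c\bar\pi_t}\lambda-\frac{c_3}{8\lambda^2}\Big)^++o(1/t),\tag{4.5}$$
where $\ell_t$ is deterministic and nonnegative.

Step 4: Condition (iii) is unlikely ever to fail.

Divide the negative term in $\ell_t$ equally between the two summands of $\bar\pi_t$. The first summand contributes only for $t\le c\lambda^2\log^{1/2}\lambda$, and its total is $O(\log^{1/2}\lambda)$. The second contributes only for $t\le\lambda^2$, and its total is $O(\lambda^{-4/25}\log\lambda)$. Hence, for large $\lambda$, we have $\sum_{t_0\le t<T}\ell_t\le\frac1{200}\log T$ for all $T$.

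Also $h_{t_0}\le c\lambda$ and $\sum_{t_0\le t<T}a_t^{3/4}\lambda^{-2}\le cT^{1/4}$. Iterating (4.5) gives
$$\mathbb E\big[h_{\min(T,\tau_2)}^{3/4};\ \tau_2>t_0\big]\le cT^{1/200}(\lambda^{3/4}+T^{1/4}).$$
If (iii) fails at $\tau_2\in(T/2,T]$, then $h_{\tau_2}\ge\bar h_T/c$. By Markov's inequality, this has probability at most
$$cT^{1/200}(T^{-3/200}+T^{-1/20})\le cT^{-1/100}.$$
Sum over $T=2^kt_0$, $k\ge1$, and use Step 1. With probability $1-o(1)$, $\tau_2=\infty$ and (4.3) holds.

On this event, $e_t\to0$ and $\bar N_t\to0$ as $t\to\infty$, and $\limsup_t|\bar K_t-K^*|\le c\lambda^{-1/5}$. By (4.2) and (3.3),
$$\kappa_t-K^*=\gamma_*(B_t-B)+O\big(|\bar N_t|+\omega|\bar K_t-K^*|+\omega^2\big).$$
The theorem now follows from (4.3). ∎

## 5 A Lower Bound on the Convergence Rate

We next show that, when $\varsigma>0$, deliberately perturbing the gains cannot improve the exponent $1/4$. The direction of perturbation in the proof is that of Simchowitz and Foster [8]. We combine it with a Gaussian prior, as in [15], to obtain a pathwise statement comparable with Theorem 1.

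**Theorem 3.** *Let $\varsigma>0$, and fix $C$, $D$ and a cost satisfying Assumption 2. Consider any rule that chooses $K^{(i)}$ from the earlier observations (2.4) and independent random variables. For almost every stabilizable $\theta^*$ with $A_*\ne0$, and every $\alpha>1/4$,*
$$\mathbb P\big(|K^{(i)}-K^*|=O(i^{-\alpha})\big)=0.$$

*Proof.* It suffices to treat a fixed rational $\alpha\in(1/4,1/2)$. By (3.3), the derivative of $K^{\rm opt}$ along $b[-K^*\ \ 1]$ is $-H^{-1}b'PA_*$. This is nonzero for some unit vector $b$.

By continuity, the systems in question are covered by countably many small closed balls $\mathcal B$ of stabilizable models, each with a unit vector $b$ having the following property. One component of the derivative of $K^{\rm opt}$ along $b[-K\ \ 1]$ has constant sign and is bounded away from zero, throughout $\mathcal B$ and for all $K$ in a neighborhood of $K^{\rm opt}(\mathcal B)$.

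Fix such a ball, and give $\theta^*$ a standard Gaussian prior. For an integer $k$, let $\mathcal E$ be the event that $\theta^*\in\mathcal B$ and
$$|K^{(i)}-K^{\rm opt}(\theta^*)|\le k(i+1)^{-\alpha}\quad\text{for all }i.$$
Condition on the first $T$ batches and on the randomness of the rule. This determines $K^{(T)}$. Each observation is linear in $\theta^*$, with Gaussian noise of known covariance at least $\varsigma^2I$. The posterior is therefore Gaussian. Along any line $s\mapsto\vartheta+s\,b[-K^{(T)}\ \ 1]$, the second derivative of its negative log density is at most
$$1+|K^{(T)}|^2+\varsigma^{-2}\sum_{i<T}|K^{(i)}-K^{(T)}|^2.$$
This quantity is determined by the conditioning data, and on $\mathcal E$ it is at most $cT^{1-2\alpha}$. Whenever that bound holds, the conditional density of $s$ on each line is at most $cT^{1/2-\alpha}$.

For large $T$, the points of such a line that lie in $\mathcal B$ and satisfy $|K^{\rm opt}-K^{(T)}|\le kT^{-\alpha}$ occupy an $s$-length of at most $cT^{-\alpha}$. Hence
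$$\mathbb P(\mathcal E)\le cT^{1/2-2\alpha}\to0.$$
A countable union over $k$ and $\mathcal B$, followed by Fubini's theorem, completes the proof. ∎

**Remark 3.** The rules in Theorem 3 include Algorithm 1 with (U2) or (U3). They exclude (U1), which receives exact value matrices as well as samples. We claim no such bound for $\varsigma=0$.

## 6 Examples

Both examples are verified by exact calculation.

### 6.1 Example 1

Let $n=2$, $\sigma=1$, $\varsigma\ge0$, $R=2$, $S=0$ and
$$A=\frac14\begin{bmatrix}1&-3\\2&0\end{bmatrix},\qquad C=\frac14\begin{bmatrix}3&-1\\0&2\end{bmatrix},\qquad B=D=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=\frac18\begin{bmatrix}3&1\\1&3\end{bmatrix}.$$
Substitution in (2.2) and (2.3) gives
$$P=I,\qquad K^*=\tfrac14[-1\ \ 1],\qquad A_*=\frac12\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad C_*=\tfrac12I,\qquad H=4.$$
Since $AK^{*\prime}=(-\frac14,-\frac18)'\ne B$, the single-batch scheme fails by Lemma 1.

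Take $\xi_j=\sqrt{2/3}\,(\cos\frac{j\pi}3,\sin\frac{j\pi}3)'$ for $j=1,2,3$. For a unit vector $y$, the covariance of $yW$ is $(I+2y'y)/6$. Therefore
$$\mathbb E|yN_*'PA_*|^2=\frac1{24}+\frac{\varsigma^2}2,\qquad \mathbb E(yN_*'PA_*y')^2=\frac1{96}+\frac{\varsigma^2}4.$$
So Assumption 3(b) holds with $q=0$.

For part (a), suppose that $\mathcal G_y(C_*W)=0$ for every symmetric $W$. The choice $W=I$ gives $\dot P=0$ and forces $y=(0,-2)$. For this $y$ and $W=\operatorname{diag}(1,-1)$, the vector $-4\mathcal G_y(C_*W)$ equals $(1,0)$ under (U1), and $(\frac34,-\frac14)$ under (U2) or (U3). This is a contradiction, so (a) holds.

Theorem 1 gives the rate $i^{-1/4}\log^2i$. Assumption 3 with fixed $q$ is an open condition: (b) concerns a compact sphere, and it implies (a) for all large $|y|$, locally uniformly in the system. The same rate therefore holds for all nearby systems.

### 6.2 Example 2

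The results also cover the classical regulator, with $C=0$, $D=0$ and $\varsigma>0$. Suppose that Assumptions 1 and 2 hold, $n\ge2$, $B\ne0$ and $A_*$ is invertible. Assumption 3(b) reads
$$|PA_*|^2>(2-q)\|PA_*\|^2.$$
It holds for some $q<1$. It holds with $q=0$ when the stable rank $|PA_*|^2/\|PA_*\|^2$ exceeds $2$.

To check (a), put $b=A_*^{-1}B$ and $G=A_*'PF$, so that $G$ ranges over all square matrices. Then
$$-H\mathcal G_y(F)=yG'+b'G+b'A_*'\dot PA_*.$$
If this vanishes identically, antisymmetric $G$ force $y=b'$, because $n\ge2$. The expression then equals $b'(G+G')$ under (U1), and $b'\dot P$ under (U2) or (U3). Neither vanishes identically, so (a) holds. Thus, with the experiments (2.4) and the initialization of Theorem 1, plain certainty equivalence learns the optimal regulator with high probability.

## 7 Conclusion

For single-input systems and one-step experiments, we have shown that the exploration-free scheme of [1] can be made to converge without adding exploration. It suffices to keep the old data and to start from an accurate, heavily weighted guess. With high probability, the algorithm's own fluctuations then identify almost every stabilizable system with at least two states. The corresponding statement is false for nondegenerate scalar systems. With additive observation noise, the exponent $1/4$ reached on an open set is the best possible for almost every such system. We have not treated several inputs, longer windows, a single uninterrupted trajectory or arbitrary initial guesses, and we do not claim that the exponent is sharp when $q>0$.

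## References

[1] H. Li, L. Q. Li, X. Li and Z. Zhang. Reinforcement learning for stochastic LQ control of discrete-time systems with multiplicative noises. arXiv:2311.12322, 2023.

[2] V. Borkar and P. Varaiya. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Trans. Automat. Control* 24, 1979.

[3] T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Adv. Appl. Math.* 3, 1982.

[4] N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Oper. Res.* 66, 2018.

[5] A. Becker, P. R. Kumar and C.-Z. Wei. Adaptive control with the stochastic approximation algorithm: Geometry and convergence. *IEEE Trans. Automat. Control* 30, 1985.

[6] J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. *Systems Control Lett.* 8, 1986.

[7] M. K. S. Faradonbeh, A. Tewari and G. Michailidis. On adaptive linear-quadratic regulators. arXiv:1806.10749.

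[8] M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *Proc. ICML*, 2020.

[9] F. Wang and L. Janson. Exact asymptotics for linear quadratic adaptive control. arXiv:2011.01364.

[10] B. Song and A. Iannelli. The role of identification in data-driven policy iteration: A system theoretic study. arXiv:2401.06721.

[11] M. Basei, X. Guo, A. Hu and Y. Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. *J. Mach. Learn. Res.* 23, 2022.

[12] J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.* 1, 1960.

[13] Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. *Bull. Braz. Math. Soc.* 44, 2013.

[14] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.

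[15] P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Trans. Automat. Control* 35, 1990.
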